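# On the Convergence of Complex Newton Iterations to Non-Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search Newton methods for real systems of equations can converge to singular points that are not stationary for the residual norm. We ask whether this failure survives when the equations are holomorphic, the iterates are complex, and the steplengths come from an exact line search or from Armijo step halving. We show that convergence to a non-root is exceptional if the limit is a fold, or if it satisfies the rank, range and convexity conditions of Byrd, Marazzi and Nocedal, with convexity imposed along the search directions. Such iterates eventually lie in a fixed null set. For step halving, under a nondegeneracy condition, the starting points also form a null set. We deduce that step halving solves Powell's example from almost every complex starting point. Complex arithmetic is nevertheless not a cure. We give two quartic systems on $\mathbb C^2$ for which the continuous Newton method succeeds almost everywhere, while step halving converges to a non-stationary point from an open set. For one of them the Armijo parameter is taken below $3/8$, and the exact line search fails as well. These systems show that neither the range nor the convexity condition can be dropped.

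## 1 Introduction

Consider the iteration

$$d_k=-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k \tag{1.1}$$

for $n$ equations $F(x)=0$ in $n$ unknowns, where $\alpha_k>0$ is chosen to decrease $\phi=\frac12\|F\|^2$. Powell [7] found a real system on which the iterates converge to a point $z$ with $F'(z)$ singular and $\nabla\phi(z)\ne0$. Byrd, Marazzi and Nocedal [1] identified the mechanism. If $F'(z)$ has rank $n-1$, $F(z)$ is outside its range, and $\phi$ has positive curvature along its null vector, then the steps become arbitrarily short near $z$.

In Powell's example the singular points form a wall, and Newton paths run into it from both sides. Over the complex numbers the singular set has real codimension two, so there is no wall. Indeed, for a proper polynomial map $F:\mathbb C^n\to\mathbb C^n$, the continuous method $\dot x=-F'(x)^{-1}F(x)$ finds a root from almost every point. The reason is that it lifts the segment from $F(x_0)$ to $0$, and almost every such half-open segment misses the critical values. Moreover, such a map is open, so every local minimizer of $\phi$ is a root. Since false convergence forces $\alpha_k\to0$, one might expect (1.1) to imitate the continuous method and escape. *Does a complex starting point remove false convergence?*

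We study this question for a holomorphic map $F:\Omega\to\mathbb C^n$, where $\Omega\subset\mathbb C^n$ is open and connected and $\det F'\not\equiv0$. The steplengths remain real, and are given by one of two standard rules.

**(E)** $\alpha_k$ is the first local minimizer of $\phi(x_k+\alpha d_k)$.

**(B)** $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ such that $x_k+\alpha d_k\in\Omega$ and $\phi(x_k+\alpha d_k)\le(1-2\eta\alpha)\phi(x_k)$, where $\eta\in(0,\frac12)$ is fixed.

Hirsch and Smale [3] and Shub and Smale [10] exploited the good behavior of Newton paths in algorithms with specially designed step controls. Their results do not concern (E) or (B). The undamped method can have attracting cycles in one or several complex variables (see [8]), but a descent condition excludes cycles. Epureanu and Greenside [2] studied Armijo basins numerically, and Kratzer [4] designed a step control for approaching singular manifolds. Mascarenhas [6] constructed false convergence for real minimization problems. We know of no earlier result on the size of the set of complex runs of (E) or (B) that converge to singular non-stationary points.

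In section 2 we show that the hypotheses that stall the real iteration in [1] make convergence of the complex iteration exceptional. In section 3 we show that the answer to our question is nevertheless negative, already for $n=2$. This is the smallest possible dimension, since for $n=1$ every singular point is stationary. Section 4 lists what remains open.

*Notation.* A *run* is an infinite sequence generated by (1.1), with $F'(x_k)$ nonsingular and $F(x_k)\ne0$. We usually omit the index $k$ and mark the next iterate by $+$. A *null set* has Lebesgue measure zero, $\mathcal R(A)$ is the range of $A$, and $D^2\phi(z;w)$ is the second derivative of $\phi$ along the real line $z+\mathbb Rw$.

## 2 Singular Points That Do Not Attract

**Definition 2.1** *A point $z$ is* singular non-stationary *[1] if $F'(z)$ is singular and $\nabla\phi(z)\ne0$. It is a* fold *if $F'(z)$ has rank $n-1$ and the derivative of $\det F'$ along its null vector is nonzero.*

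**Example 1** (Powell [7]) For

$$F(\xi,y)=\big(\xi,\ 10\xi/(\xi+0.1)+2y^2\big)$$

we have $\det F'=4y$, and every singular point is a fold. From $(3,1)$, the exact line search converges to a non-stationary point near $(1.8016,0)$. A failure of backtracking on this system is reported in [1, Table 1]. □

For a run converging to $z$, consider the conditions

$$\operatorname{rank}F'(z)=n-1, \tag{2.1a}$$

$$F(z)\notin\mathcal R(F'(z)), \tag{2.1b}$$

$$\liminf_{k\to\infty}D^2\phi(z;d_k/\|d_k\|)>0. \tag{2.1c}$$

In the real case these are the hypotheses of [1, Theorem 2.2(i)]. In the complex case, multiplying a null vector by $i$ reverses the sign of the curvature. We therefore impose convexity only along the directions that the method uses.

**Theorem 2.2** *Let $F$ be holomorphic, and let the steplengths be given by (E) or (B). There is a null set $Z\subset\Omega$ with the following property. If a run converges to a point $z\in\Omega$ with $F(z)\ne0$, and if either*

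*(i) $z$ is a fold, or*

*(ii) conditions (2.1) hold,*

*then $x_k\in Z$ for all large $k$.*

Case (ii) places no restriction on the degeneracy of $\det F'$ at $z$.

**Corollary 2.3** *Suppose that rule (B) is used, and that none of the maps $x\mapsto x-2^{-j}F'(x)^{-1}F(x)$, $j\ge0$, has identically vanishing Jacobian determinant. Then the starting points of the runs in Theorem 2.2 form a null set.*

**Proof.** Preimages of null sets under these holomorphic maps are null, and there are countably many finite sequences of steplengths. □

If $F$ has a regular root, the derivative of the $j$th map there is $(1-2^{-j})I$, so only $j=0$ needs to be checked.

The proof of Theorem 2.2 occupies sections 2.1–2.3. It uses two classical devices from dynamical systems, invariant cones and the summation of inverse Jacobians over preimages [5].

### 2.1 The Iteration Near a Singular Point

Let $z_0$ satisfy (2.1a) and (2.1b). Choose a linear functional $\ell$ with $\ell F(z_0)=1$ and $\ell F'(z_0)=0$, and set

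$$g=\log\ell F,\qquad s=F/\ell F-F(z_0)\in\ker\ell .$$

Since $s'(z_0)=F'(z_0)$ has rank $n-1$, we can complete $s$ to local holomorphic coordinates $(s,y)$. Define $v=\partial x/\partial y$ and $J=\partial g/\partial y$. From $F=e^g(F(z_0)+s)$ we get $F'v=JF$, and so the Newton direction is $d=-v/J$.

The singular points are the zeros of $J$, and the folds are those with $J_y\ne0$. If $z_0$ is a fold, the Morse lemma with parameters lets us choose $y$ so that $J=y$, and we always do so.

A step has the form $x_+=x+hv(x)$ with $h=-\alpha/J$. In coordinates,

$$y_+=y+h+h^2R_1(x,h),\qquad s_+=s+h^2R_2(x,h), \tag{2.2}$$

with $R_1,R_2$ holomorphic. We define

$$t=\frac{\alpha}{|J|^2},\qquad \tau=\frac{\alpha J_y}{J^2},\qquad \gamma=\frac{F^*F''(v,v)}{2\|F\|^2},\qquad c=\frac{\operatorname{Re}(\gamma\bar J^2)}{|J|^2},$$

so that $h=-t\bar J$, $|h|^2=t\alpha$ and $|\tau|=t|J_y|$. Since $F(x_+)=(1-\alpha)F+\frac12h^2F''(v,v)+O(h^3)$, we have

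$$\phi(x_+)/\phi(x)=1-2\alpha\big[1-t\big(c+O(|h|+|J|)\big)\big]. \tag{2.3}$$

Along a run converging to a singular point of the chart, $h$, $J$ and $\alpha$ tend to zero. Under (B) the steplength $2\alpha$ is therefore eventually tried and rejected. Applying (2.3) to $\alpha$ and $2\alpha$, and the corresponding expansion of the derivative under (E), we obtain

$$\text{(B):}\quad \tfrac12(1-\eta)<t(c+o(1)),\quad t(c+o(1))\le1-\eta;\qquad\text{(E):}\quad t(c+o(1))=\tfrac12 . \tag{2.4}$$

In particular $t$ is bounded away from zero. Also $D^2\phi(x;d/\|d\|)=\|F\|^2(|J|^2+2c)/\|v\|^2$, so (2.1c) says that $\liminf c>0$.

**Lemma 2.4** *For a run as in Theorem 2.2, the limit $z$ satisfies (2.1b). In a chart as above containing $z$, we have $\liminf c>0$, $t$ is bounded, $\arg\tau\to0$, and $h/\tau\to0$.*

*If $z$ is a fold and $J=y$, then $\gamma_0=\operatorname{Re}\gamma(z)>0$. Under (E), $t\to T:=1/(2\gamma_0)$. Under (B), the limit points of $t$ lie in $[T/2,T]$, where $T:=(1-\eta)/\gamma_0\le4$.*

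**Proof.** *The range condition.* Suppose that $z$ is a fold with $0\ne F(z)\in\mathcal R(F'(z))$. We have $\alpha\|d\|\to0$ while $\|d\|$ is bounded below, so $\alpha\to0$. Taylor's theorem, applied to the rejected trial or to the stationarity condition, shows that $\alpha\|d\|^2$ is bounded away from zero. Hence $\|d\|\to\infty$, and $d/\|d\|$ approaches the null space.

Now $(\det F')\,d=-\operatorname{adj}(F')F\to0$, so $\det F'=o(1/\|d\|)=o(\alpha\|d\|)$. By the fold condition, the step changes $\det F'$ by at least a constant times $\alpha\|d\|$. Thus $|\det F'(x_+)/\det F'(x)|\to\infty$, which contradicts $\det F'\to0$.

*Folds.* Write $J=y=p+iq$. By (2.2),

$$y_+=(1-t)p+i(1+t)q+O(|h|^2),\qquad |h|=t|y|. \tag{2.5}$$

Let $\omega=|q|/|y|$. The main term of (2.5) multiplies $|q/p|$ by $(1+t)/|1-t|$, and so does not decrease $\omega$.

If $t\ge4$, then $|y_+|\ge2|y|$ and $|h|\le2|y_+|$. Hence $\omega_+\ge\omega-C|y_+|$, and $\omega+2C|y|$ does not decrease. If $t\le4$, the factor $(1+t)/|1-t|$ is bounded away from $1$. Then, for fixed $\varepsilon\in(0,1)$ and small $y$, the inequality $\omega+2C|y|\ge\varepsilon$ implies $\omega_+\ge\varepsilon$.

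Consequently, if $\omega+2C|y|\ge\varepsilon$ at a sufficiently late iteration, this inequality persists. But then $|q_+|\ge(1+t)|q|-o(t|y|)\ge|q|>0$ from that point on, contradicting $y\to0$. So $\omega\to0$, which gives $\arg\tau\to0$ and $c\to\gamma_0$. Also $|h/\tau|=|y|\to0$.

By (2.5), $\liminf t>2$ would make $|y|$ eventually increasing. The remaining assertions now follow from (2.4).

*Other points.* Here (2.1c) and (2.4) bound $t$, so $|h|^2=O(\alpha)$. Translate the coordinates so that $z=(0,0)$, and let $G(s,y)=g(s,y)-g(s,0)$. The derivatives $G_s$, $G_y$ and $G_{yy}$ vanish at $z$. Thus (2.2) gives $G_+-G=-\alpha(1+o(1))$.

Since $G\to0$, the sum $A_k=\sum_{j\ge k}\alpha_j$ is finite, and $G(s_k,y_k)=A_k(1+o(1))$. Moreover $s_k=O(A_k)$ by (2.2). As $G(s,y)-G(0,y)=O(|s||y|)$, we get $G(0,y_k)=A_k(1+o(1))$.

In particular $G(0,\cdot)\not\equiv0$, so $G(0,y)=\beta y^m+\cdots$ with $\beta\ne0$ and $m\ge3$. Along the run we then have $s=O(|y|^m)$, $J\sim m\beta y^{m-1}$ and $J_y\sim m(m-1)\beta y^{m-2}$. It follows that

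$$\tau_k\sim\frac{m-1}{m}\,\frac{\alpha_k}{A_k}>0,\qquad |h/\tau|=|J/J_y|\to0. \qquad\square$$

We now localize. By countability we may fix a positive lower bound in (2.1c). By the Lindelöf property it then suffices to fix one limit point $z_0$ and treat the runs whose limits are near $z_0$ and of the same type (fold or not).

Let $\varepsilon>0$ be small, and let $U$ be a sufficiently small ball about $z_0$ in the coordinates $(s,y)$. Let $S$ be the Borel set of starting points of runs that remain in $U$, converge to a singular point, and satisfy

$$t_-\le t\le t_+,\qquad c\ge c_0,\qquad|\arg\tau|\le\varepsilon,\qquad|h|\le\varepsilon|\tau| \tag{2.6}$$

at every step. Here $t_\pm$ and $c_0$ are positive constants independent of $\varepsilon$. If $z_0$ is a fold, we also require $|t-T|\le\varepsilon$ under (E), and $T/2-\varepsilon\le t\le T+\varepsilon$ under (B), with $T$ evaluated at $z_0$.

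The iteration maps $S$ into itself, and by Lemma 2.4 the runs in question eventually enter $S$. **It remains to prove that $S$ is null when $\varepsilon$ is small.**

From now on, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly on $S$. Volumes and Jacobians are real ones, taken in the coordinates $(s,y)$. For two points $x,\tilde x$ we write $\Delta y=\tilde y-y$, and similarly for other quantities.

When $z_0$ is not a fold we use three observations. First, $J_y=o(1)$ on $U$, so $\tau=o(1)$ and

$$J_+=J(1-\tau+O(h))=J(1-|\tau|+o(\tau)). \tag{2.7}$$

Second, by the Weierstrass preparation theorem there is $\delta>0$ such that $|J|^{-\delta}$ is integrable near $z_0$. Third, if two steps satisfy $|\Delta h|\le C|\Delta J|+o(1)|\Delta x|$, then (2.2) yields

$$|\Delta y_+-\Delta y|\le o(1)|\Delta y|+C|\Delta s|,\qquad |\Delta s_+-\Delta s|\le C(|h|+|\tilde h|)(|\Delta y|+|\Delta s|). \tag{2.8}$$

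In particular, $x_+=\tilde x_+$ then implies $x=\tilde x$.

### 2.2 Exact Line Search

Write $J=\rho e^{i\theta}$. We have $F'(x+hv)d=-F(x)+te^{-2i\theta}B(x,h)$, where $B$ is holomorphic and $B(x,0)=F''(v,v)$. The stationarity condition is therefore a smooth equation in $(t,x,\rho,\theta)$, which for $\rho=0$ reads $2t\operatorname{Re}(\gamma e^{-2i\theta})=1$.

By the implicit function theorem, $t=\hat t(x,\rho,\theta)$ on $S$ for a smooth function $\hat t$. We extend $\hat t$ to all $\theta$ by a cutoff. Then $h=-\hat t\bar J$ satisfies $|\Delta h|\le C|\Delta J|+o(1)|\Delta x|$ on $U$, and its differential is

$$dh=-\hat t\,d\bar J-\hat t_\theta\,\bar J\operatorname{Im}(dJ/J)+O(|J|\,|dx|). \tag{2.9}$$

*Folds.* The set $S$ lies in the two convex sectors $U\cap\{|q|\le\varepsilon|p|,\ \pm p>0\}$. On each of them, up to errors $o(1)|dx|$,

$$ds_+=ds,\qquad dp_+=(1-T)\,dp-\hat t_\theta\,dq,\qquad dq_+=(1+T)\,dq .$$

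Choose $\sigma>0$ so that $\max(1,|1-T|)+\sigma\sup|\hat t_\theta|<1+T$. Call two points of $S$ *steep* if $|\Delta q|>\sigma(|\Delta p|+|\Delta s|)$. Points in different sectors satisfy $|\Delta q|\le\varepsilon|\Delta p|$ and are not steep.

A steep pair thus lies in one sector. Its image is again steep, and $|\Delta q|$ grows by a factor at least $1+T-o(1)$. This cannot continue forever in $U$, so there are no steep pairs. Hence $S$ lies on the graph of a Lipschitz function $q(s,p)$ and is null.

*Other points.* By (2.8), the iteration is injective on $S$. The derivative of $(s,y)\mapsto(s_+,y_+)$ has the block form

$$\begin{bmatrix}I+O(h)&O(h)\\O(1)&I+\partial_yh+O(h)\end{bmatrix}, \tag{2.10}$$

where $\partial_yh$ is a real $2\times2$ matrix of norm $O(\tau)$. In (2.9), the first term is antilinear in $dy$ and has trace zero. The second has trace $-\hat t_\theta\operatorname{Im}\tau/t=o(\tau)$. The Jacobian is therefore $\operatorname{Jac}=1+o(\tau)$.

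With $w=|J|^{-\delta}$, (2.7) gives $w(x_+)\operatorname{Jac}(x)>w(x)$ on $S$. If $S$ had positive measure, we would obtain the contradiction

$$\int_Sw\ \ge\ \int_Sw(x_+)\operatorname{Jac}(x)\,dx\ >\ \int_Sw .$$

### 2.3 Backtracking

For fixed $\alpha$ the step is holomorphic and expands volume. However, different steplengths can lead to the same point, so we must count preimages. We let

$$L_j=\{x\in S:\ \alpha=2^{-j},\ \alpha_+=2^{-j-1}\},$$

and we call consecutive iterates with equal steplengths a *block*.

**Folds.** For fixed $\alpha$, the derivative of the step is $\operatorname{diag}(I,1+\alpha/y^2)+o(1)$. Its Jacobian on $S$ is thus $(1+t)^2+o(1)$. Its symmetric part is positive definite on the convex hull of the points of $S$ having that steplength and a given sign of $p$. So a point $x'$ has at most one preimage in $S$ for each steplength and sign.

By (2.5), such a preimage satisfies

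$$\hat f:=|y'|^2/\alpha=f(t)+o(1),\qquad f(t)=(1-t)^2/t .$$

For fixed $x'$, the values of $\hat f$ belonging to different steplengths differ by powers of $2$.

*Case $T\ge2/7$.* Take the integrable weight $w=|y|^{\varepsilon-2}$. Since $(1+t)^2=t(f+4)$, each preimage satisfies

$$\frac{w(x)}{w(x')\operatorname{Jac}(x)}=(1+o(1))\,\frac{\hat f^{\,1-\varepsilon/2}}{\hat f+4}.$$

If $T\notin[1,2]$, then $1-t$ has constant sign, so by (2.5) all preimages of $x'$ have the same sign of $p$. Up to $o(1)$, the sum over all preimages is bounded as follows.

- If $1\le T\le2$, then $f\le\frac12$. Each sign contributes at most $\frac14(\frac12+\frac14+\cdots)=\frac14$.
- If $\frac49\le T<1$ or $2<T\le4$, then $f\le f(\frac29)=\frac{49}{18}$. The sum is at most $\frac{49}{121}+\frac{49}{193}+\frac{49}{337}+\frac{49}{288}<0.98$.
- If $\frac27\le T\le\frac49$, then $f(T/2)/f(T)\le\frac{98}{25}<4$, so there are at most two preimages. As $f\le f(\frac17)=\frac{36}7$, the sum is at most $\frac9{16}+\frac9{23}<0.96$.

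The change of variables formula gives $\int_Sw\le0.99\int_Sw$, and $S$ is null.

*Case $T<2/7$.* The sign of $p$ is now preserved. Put $V=1/T$ and $u=1/t$. Up to $o(1)$, we have $u\in[V,2V]$ and

$$u_+=(\alpha/\alpha_+)(u-2+1/u).$$

The expression $u-2+1/u$ maps $[V,2V]$ into $(V/2,2V)$, so $\alpha_+\in\{\alpha,\alpha/2\}$. Since the steplengths tend to zero, every point of $L_{j-1}$ is followed by a block that ends in $L_j$. This defines a map $L_{j-1}\to L_j$.

Up to $o(1)$, the first point of such a block has $u\in[2V-4+2/V,\,2V]$, an interval of length $4-2/V$. The blocks ending at a given point all lie on one backward orbit with constant steplength. Along that orbit $u$ increases by at least $2-1/(V+1)-o(1)$ per step. Hence at most two of its points lie in the interval, and $L_{j-1}\to L_j$ is at most two-to-one.

The Jacobian of this map exceeds $1+T$, so

$$\operatorname{vol}L_{j-1}\le\frac2{1+T}\operatorname{vol}L_j .$$

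On the other hand, $\operatorname{vol}L_j=O(2^{-j})$ because $|y|^2=\alpha/t$. Thus every $L_j$ is null. Every point of $S$ reaches some $L_j$ through one of countably many local diffeomorphisms, so $S$ is null.

**Other points.** Here the expansion per step is arbitrarily weak, and we count preimages over $K$ halvings at once. Fix $K$ so that

$$(2t_+/t_-)(1+K/2)<2^{\delta K/2}. \tag{2.11}$$

The constants below may depend on $K$. For equal steplengths $|\Delta h|\le t_+|\Delta J|$, so (2.8) holds and each branch of the iteration is injective on $S$.

For $x,\tilde x\in S$ and real $\lambda=O(\alpha)$, say that *$\tilde x$ lags $x$ by $\lambda$* if

$$\Delta y=\lambda/J+o(h),\qquad\Delta s=O(h^2).$$

Thus $x$ lags $x_+$ by $\alpha$, and boundedly many lags can be added. We need two properties.

*(a) If $\tilde x$ lags $x$ by $\lambda$, and $\alpha'\ge\alpha''$ are steplengths comparable to $\alpha$ that are accepted at $x$ and rejected at $\tilde x$ respectively, then $\lambda\le o(\alpha)$.*

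To see this, let $\kappa=\operatorname{Re}(\gamma/J^2)$. By (2.3), $\alpha'\kappa\le1-\eta+O(h)$ and $\alpha''\tilde\kappa\ge1-\eta-O(h)$. Hence $\tilde\kappa/\kappa\ge1-O(h)$. Since $\Delta J=J_y\Delta y+O(h^2)$, (2.6) also gives

$$\tilde\kappa/\kappa=1-2|\tau|\lambda/\alpha+o(\tau),$$

and (a) follows.

Because $2\alpha$ is rejected at $x$, property (a) excludes $\alpha_+\ge2\alpha$. Because $2\alpha_+$ is rejected at $x_+$ and $\kappa_+/\kappa=1+o(1)$, we have $\alpha_+\ge\alpha/2$. So we again have maps $L_{j-1}\to L_j$.

*(b) Lags are preserved when two blocks with the same steplength are followed backward in parallel.*

Indeed, if $\Delta y_+=O(h)$ and $\Delta s_+=O(h^2)$, then (2.8) gives the same orders for $\Delta y$ and $\Delta s$. Then $\Delta h=\tau\Delta y+o(\tau h)$, and (2.2) and (2.7) give

$$J_+\Delta y_+=J\Delta y+o(\tau\alpha),\qquad\Delta s_+=\Delta s+O(\tau h^2).$$

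The constant in the last term depends only on a bound for $\Delta y/h$. Within a block, $|J|^2=\alpha/t$ varies by a bounded factor, so $\sum|\tau|=O(1)$ by (2.7). Summing the errors proves (b) by induction.

Now fix $x'\in L_j$. For $0\le i\le K$, let $P_i\subset L_{j-i}$ be the set of points whose runs reach $x'$. For $x\in P_i$, let $2^{-j}A(x)$ be the sum of the steplengths from $x$ to $x'$. Note that $A(x)$ is an integer. We claim that for $x,\tilde x\in P_i$,

$$\tilde x\text{ lags }x\text{ by }2^{-j}(A(\tilde x)-A(x)),\qquad|A(\tilde x)-A(x)|\le2^i. \tag{2.12}$$

This is trivial for $i=0$. Assume it for $i$, and take $x,\tilde x\in P_{i+1}$. Each is followed by a block with steplength $\alpha=2^{i-j}$ that ends in $P_i$. Follow both blocks backward until the shorter one ends, say at $x_+$.

By (b), the corresponding point of the other block lags $x$ by the difference of their steplength sums, and this difference is at least $-3\alpha$. Each further backward step adds $\alpha$ to the lag. But $2\alpha$ is accepted at $x$ and rejected throughout the other block. By (a), that block ends within three more steps. This proves the first part of (2.12).

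Applying (a) to the pairs $(x,\tilde x_+)$ and $(\tilde x,x_+)$ gives $|A(\tilde x)-A(x)|\le2^{i+1}+o(1)$. The term $o(1)$ can be dropped since $A$ is an integer, and the claim follows.

A point of $P_{i+1}$ is determined by its image in $P_i$ and its value of $A$. This value is congruent modulo $2^i$ to that of the image, and by (2.12) it lies in a fixed interval of length $2^{i+1}$. Hence a point of $P_i$ has at most three preimages. It has three only if its value of $A$ is congruent modulo $2^i$ to the endpoints of that interval.

Let $m_i$ be the largest number of points of $P_i$ whose values of $A$ lie in one class modulo $2^i$. A class modulo $2^{i+1}$ meets the interval at most twice. Therefore

$$m_{i+1}\le2m_i,\qquad\#P_{i+1}\le2\,\#P_i+m_i,$$

and so $\#P_K\le(1+K/2)2^K$.

Finally, (2.10) holds with $\partial_yh$ equal to multiplication by $\tau$. The Jacobian of one step is thus

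$$(1+|\tau|+o(\tau))^2=|J/J_+|^{2+o(1)}.$$

That of $L_{j-K}\to L_j$ is then at least $2^Kt_-/(2t_+)$, and

$$\operatorname{vol}L_{j-K}\le(2t_+/t_-)(1+K/2)\operatorname{vol}L_j .$$

The integrability of $|J|^{-\delta}$ gives $\operatorname{vol}L_j=O(2^{-\delta j/2})$. By (2.11), every $L_j$ is null, and so is $S$. This completes the proof of Theorem 2.2. □

**Example 1-Revisited** We show that, with rule (B), *almost every starting point in $\mathbb C^2$ leads to the root of Powell's system.*

Let $\xi_0\notin\mathbb R$. Since $\xi_+=(1-\alpha)\xi$, the values $\xi_k$ converge along the segment $[0,\xi_0]$, which avoids the pole. The $y_k$ are bounded because $\phi$ decreases. If a unit step is ever taken, then $\xi=0$ and $d=(0,-y/2)$ from then on, and the iterates reach or converge to the root.

For $\alpha<1$ the step has the form

$$(\xi,y)\mapsto\big((1-\alpha)\xi,\ (1-\alpha/2)y-\alpha r(\xi)/y\big)$$

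with $r$ rational, and its Jacobian is not identically zero. So almost no start leads to a singular iterate through such steps. If a run of such steps has $\phi\not\to0$, then $\sum\alpha_k<\infty$. This forces $y_k\to0$, since the steplengths are bounded below on compact sets of regular non-roots. The run then converges to a fold with $F\ne0$. By the argument of Corollary 2.3, its starting point lies in a null set. □

## 3 Failure from Open Sets of Starting Points

Theorem 2.2 agrees with what the continuous method predicts. We now show that the prediction can be wrong. In both examples below the steplengths tend to zero, but each step changes $y$ by a fixed fraction of its size, so the iteration never comes to imitate the flow.

**Example 2** Adding a different second equation to the first equation of [1, Example 2], after a translation, we consider

$$F(\xi,y)=\big(1+\xi+y^2,\ \ 12\xi^2-20\xi y^2+13y^4\big). \tag{3.1}$$

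**Example 3** With $r=\sqrt2$, let

$$F(\xi,y)=(1+Q_1+is,\ \ s), \tag{3.2}$$

where

$$s=\xi+by^2,\qquad b=-(3+2r),\qquad Q_1=\tfrac{4+r}4\,y^4-\tfrac{3+r}2\,sy^2 .$$

**Theorem 3.1** *The maps (3.1) and (3.2) are proper, and for each of them the origin is a singular non-stationary point satisfying (2.1a). In each of the following cases there is a nonempty open subset of $\mathbb C^2$ from which the iterates converge to the origin.*

*(i) System (3.1) with rule (B) and any $\eta\in(0,\frac12)$. These runs satisfy (2.1c) but not (2.1b).*

*(ii) System (3.2) with rule (B) and any $\eta\in(0,\frac38)$.*

*(iii) System (3.2) with rule (E), or with any steplengths within a sufficiently small fixed relative error of the exact ones.*

*The runs in (ii) and (iii) satisfy (2.1b) but not (2.1c).*

The proof looks for an orbit that reproduces itself under a scaling, a device familiar from counterexamples such as those of Mascarenhas [6]. The main task is to make this orbit attract in the imaginary directions as well as the real ones.

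**Proof.** Up to a constant invertible left factor, which does not change the Newton direction, both maps have the form $e_1+Q$ with $e_1=(1,0)$. Here $Q=(Q_1,Q_2)$ has real coefficients, and in (3.2) we take $Q_2=s$. With $D_\varepsilon=\operatorname{diag}(\varepsilon^2,\varepsilon)$,

$$Q(D_\varepsilon X)=\big(\varepsilon^NQ_1(X),\ \varepsilon^MQ_2(X)\big),$$

where $(N,M)=(2,4)$ for (3.1) and $(4,2)$ for (3.2). In both cases $Q$ vanishes only at the origin, so $F$ is proper.

We have $F(0)=e_1$, and the second column of $F'(0)$ is zero. The first column is $(1,0)^T$ for (3.1) and $(i,1)^T$ for (3.2). This gives the statements on non-stationarity, rank and range.

For $x=D_\varepsilon X$ and $\alpha=\varepsilon^Na$, with $\varepsilon$ real, we have exactly

$$x+\alpha d=D_\varepsilon(X+a\tilde u),\qquad\tilde u=u-\varepsilon^NQ'(X)^{-1}Q(X),\qquad u=-Q'(X)^{-1}e_1. \tag{3.3}$$

Let $\psi(a)=\varepsilon^{-N}(\phi(x+\alpha d)-\phi(x))$. The test in (B) is $\psi(a)\le-2\eta\phi(x)a$, and $2\phi(x)\to1$ as $x\to0$.

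*Case (i).* A direct calculation gives

$$u=\frac1{23y^2-22\xi}\Big(10\xi-13y^2,\ \frac{6\xi-5y^2}{y}\Big).$$

Take $X_*=(2,1)$, $a_*=\frac92$ and $\mu=-\frac12$. Then $u(X_*)=(-\frac13,-\frac13)$, so $X_*$ is a fixed point of $X\mapsto D_\mu^{-1}(X+a_*u(X))$. The derivative there is

$$\frac17\begin{bmatrix}12&64\\-4&-19\end{bmatrix},$$

with trace $-1$ and determinant $\frac47$. Its eigenvalues have modulus $2/\sqrt7<1$. In an adapted norm, every small complex ball $\mathcal B$ about $X_*$ is therefore mapped into itself by $X\mapsto D_\mu^{-1}(X+a_*\tilde u)$, provided $\varepsilon$ is small enough.

Since $\phi=\frac12+\operatorname{Re}Q_1+\frac12\|Q\|^2$, for $X\in\mathcal B$ and all $a\ge0$ we have

$$\psi(a)\ge-a(1+O(\varepsilon^2))+a^2\operatorname{Re}\tilde u_2^2-O(\varepsilon^2),$$

with equality up to $O(\varepsilon^2)$ for bounded $a$. Here $\tilde u_2^2$ is as close to $\frac19$ as we wish. Hence $a=\frac92$ is accepted and every $a\ge9$ is rejected.

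Choose $\varepsilon_0$ small and such that $a_*\varepsilon_0^2$ is a power of $\frac12$, and put $\varepsilon_k=\mu^k\varepsilon_0$. By induction, if $x_0\in D_{\varepsilon_0}\mathcal B$, then rule (B) selects $\alpha_k=a_*\varepsilon_k^2$, and $x_k\in D_{\varepsilon_k}\mathcal B$. Thus $x_k\to0$. The normalized directions are eventually close to $(0,\pm1)$, and $D^2\phi(0;(0,1))=2$, so (2.1c) holds.

*Case (ii).* We represent $X$ by its coordinates $(s,y)$, on which $D_\varepsilon$ acts in the same way. The step $X\mapsto X+au$ becomes

$$s_+=s+bh^2,\qquad y_+=y+h,\qquad h=-a/J,\qquad J=(4+r)y^3-(3+r)sy .$$

Take $X_*=(1,1)$, $\mu=1/r$ and $a_*=1-\mu$. Then $J(X_*)=1$ and $ba_*^2=-\frac12$, so $X_*$ is mapped to $D_\mu X_*$. After rescaling by $D_\mu^{-1}$, the derivative is

$$A=\begin{bmatrix}-4-2r&18+4r\\1-2r&8r-5\end{bmatrix},\qquad\operatorname{tr}A=6r-9,\qquad\det A=10r-14 .$$

The eigenvalues are nonreal and have modulus $\sqrt{10r-14}<0.4$. Choose a Euclidean norm on $\mathbb R^2$, extended to $\mathbb C^2$, in which $\|A\|<0.4$.

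For real $a$ near $a_*$, real $\mu'$ near $\mu$, and small $\varepsilon$, consider the map $X\mapsto D_{\mu'}^{-1}(X+a\tilde u)$. It is holomorphic, preserves real points, and has derivative of norm less than $0.45$ near $X_*$. It therefore contracts $\|\operatorname{Im}X\|$ by a factor $0.45<\mu'^2$. So for any $\rho>0$, the inequality

$$\|\operatorname{Im}X\|<\rho\varepsilon^2 \tag{3.4}$$

is preserved when $\varepsilon$ is replaced by $\mu'\varepsilon$. For $a=a_*$, $\mu'=\mu$ and $\varepsilon$ small enough, the map also preserves any given small ball $\mathcal B$ about $X_*$.

We turn to the line search. We have

$$\phi=\tfrac12+\operatorname{Re}Q_1-\operatorname{Im}s+\tfrac12|Q_1+is|^2+\tfrac12|s|^2 .$$

Under (3.4), the term $\operatorname{Im}s$ contributes only $O(\rho)$ to $\psi$. On bounded intervals, $\psi$ is thus within $O(\rho+\varepsilon^2)$, in the $C^2$ norm, of the increment of $Q_1+s^2$ along the real line through $\operatorname{Re}X$ in the direction $u(\operatorname{Re}X)$.

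On the line starting at $(s,y)=(w,1)$, parametrized by $\theta=-h$, the function $Q_1+s^2$ equals

$$P(\theta,w)=\tfrac{4+r}4(1-\theta)^4-\tfrac{3+r}2(w+b\theta^2)(1-\theta)^2+(w+b\theta^2)^2 .$$

Expanding, we find

$$P_\theta(a_*\sigma,1)=(\sigma-1)\big[(\tfrac{21}2-4r)\sigma^2-(6-2r)\sigma+1\big]. \tag{3.5}$$

The quadratic factor has discriminant $2-8r<0$. So $a_*$ is the only critical point of $P(\cdot,1)$, and it is a nondegenerate minimizer. Integration gives

$$P(a_*,1)-P(0,1)=-\tfrac38a_*,\qquad P(2a_*,1)-P(0,1)=(10-4r)a_*>0 .$$

For large $a$, we bound $\phi$ below by dropping the term $\frac12|Q_1+is|^2$. This bounds $\psi$ below by a quartic in $a$ with bounded coefficients. Its leading coefficient is close to $\frac{4+r}4-\frac{3+r}2b+\frac12b^2>0$. Hence $\psi(a)>0$ beyond a fixed value of $a$.

It follows that, when $\mathcal B$, $\rho$ and $\varepsilon$ are small and $\eta<\frac38$, the value $a_*$ is accepted and every $a\ge2a_*$ is rejected. Choose $\varepsilon_0$ so that $a_*\varepsilon_0^4$ is a small power of $\frac12$. Since $\mu^4=\frac14$, the induction of case (i) applies on the open set defined by $X\in\mathcal B$ and (3.4).

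*Case (iii).* Let $\theta(w)$ be the minimizer of $P(\cdot,w)$ for $w$ near $1$. At $(a_*,1)$ we have $P_{\theta\theta}=7+\frac32r$ and $P_{\theta w}=-3-\frac12r$, so $\theta'(1)=(6+r)/(14+3r)$. On the real plane, the limiting exact step changes the ratio $w=s/y^2$ to

$$W(w)=\frac{w+b\,\theta(w)^2}{(1-\theta(w))^2}.$$

This function satisfies

$$W(1)=1,\qquad W'(1)=2-4\theta'(1)=\frac{4+2r}{14+3r}\in(0,\tfrac12).$$

Consider the open set of points $x=D_\varepsilon X$ such that $0<\varepsilon<\varepsilon_0$, (3.4) holds, and $X=(s,y)$ satisfies $\operatorname{Re}y=1$ and $|\operatorname{Re}s-1|<\delta$. Let $w=\operatorname{Re}s$. By (3.5) and the bounds on $\psi$, the first local minimizer is also the global one on the ray. It equals $a=\theta(w)J(w,1)+O(\rho+\varepsilon^2)$, and the same formula holds if we allow a relative error $\rho$ in the steplength.

After the step, rescale so that $\operatorname{Re}y=1$ again. This replaces $\varepsilon$ by $\mu'\varepsilon$ with $\mu'$ near $\mu$. As shown above, (3.4) is preserved. The new value of $\operatorname{Re}s$ is $W(w)+O(\rho+\varepsilon^2)$, which lies within $\delta$ of $1$ if $\delta$ is small and $\rho,\varepsilon_0$ are much smaller than $\delta$. So the set is invariant, and the iterates converge linearly to the origin.

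Finally, in cases (ii) and (iii), (3.4) implies that $d_k/\|d_k\|\to(0,-1)$. Since $D^2\phi(0;(0,1))=\operatorname{Re}(2ib)=0$, condition (2.1c) fails. □

In cases (i) and (ii) the matrices above are nonsingular, so each map $x_0\mapsto x_k$ is a local diffeomorphism. Almost all of these runs therefore avoid any given null set. Hence neither (2.1b) nor (2.1c) can be removed from Theorem 2.2(ii).

Since both maps are proper, the continuous Newton method solves both systems from almost every starting point, and $\phi$ has no local minimizers other than the roots. The failure is created by the discrete iteration.

## 4 Final Remarks

Complex arithmetic makes convergence to folds exceptional, and it does the same for the singular points covered by the rank, range and convexity hypotheses of [1]. It does not make line search Newton methods convergent almost everywhere, even for proper polynomial maps in two variables with exact line searches.

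Several questions remain. Theorem 2.2 concerns runs that converge to a point, and it does not cover rank deficiency two or more. For rule (E) it describes the tails of the runs; to pass to starting points one needs to know that preimages of null sets under the iteration are null. Finally, the systems of section 3 are special, and we do not claim that their failure persists under arbitrary perturbations of the coefficients. We do not know whether (E) or (B) finds a root from almost every starting point of a generic complex polynomial system in $n\ge2$ variables. For the tailored step controls of [3, 10], and for the general background on such questions, see also Smale [9].
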